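# Testing for Antimodes: A Short Proof of the Brownian Bridge Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burman and Polonik (2009) test for an antimode between two given points by integrating a log nearest neighbor distance along the connecting segment. Their main theorem gives a Brownian bridge limit for the statistic under the null hypothesis, and divergence otherwise. We give a short proof in their setting: the supremum metric aligned with the segment, a twice continuously differentiable density that is positive on the segment, a non-degenerate calibration interval, a margin condition, and rate conditions on two tuning parameters. The logarithmic factors in their rate conditions turn out to be unnecessary. The proof reduces the statistic to the Kolmogorov–Smirnov statistic of the observations in a thin tube. Its tools are beta and binomial moments, Fubini's theorem, and Donsker's theorem for the uniform empirical process.

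*Keywords:* Brownian bridge, modality, nearest neighbor method, order statistics, testing for antimodes.

*AMS subject classification:* Primary: 62G20; secondary: 62G10, 62G30.

## 1 Introduction

This paper gives an elementary derivation of the large sample theory for the antimode tests of Burman and Polonik (2009), cited below as BP. Numbered references to BP follow their manuscript version.

Let $f$ be a density on $\mathbf R^p$, $p\ge1$, and let $x\ne y$ be two given candidates for modes. Put $x_\alpha=x+\alpha(y-x)$ and $f_0=\min\{f(x),f(y)\}$. The function

$$SB(\alpha)=\log f_0-\log f(x_\alpha),\qquad 0\le\alpha\le1,$$

is positive where the density dips below its values at both candidates. The hypothesis to be tested is

$$H_0:\quad SB(\alpha)\le0\ \text{ for all }\alpha\in[0,1].$$

The global test of BP estimates the set $I=\{\alpha\in[0,1]:SB(\alpha)\ge0\}$, and then measures how far a nearest neighbor estimate of $SB$ is from being constant there. Their main result, Theorem 4.2, provides the critical values.

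The proof in BP, the only one known to us, has three parts. The nearest neighbor distance is expanded uniformly along the segment, by means of inequalities for VC-classes and the peeling device. The leading term is treated by a functional central limit theorem for function classes changing with $n$, which requires the covariance of overlapping cubes of varying size. Finally, uniform error bounds carry the limit over to the estimated interval. We replace these parts by three observations.

(i) The statistic involves the nearest neighbor distance only through integrals. By Fubini's theorem, moment bounds at one point at a time are therefore enough. At a single point, the problem concerns one uniform order statistic.

(ii) Under $H_0$ the density is constant along $I$, so the leading term counts observations in a sliding cube of *fixed* size. The integral of this count telescopes to a local average of a one-dimensional empirical process. No covariance has to be computed and no new tightness proof is needed.

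(iii) The maximizing property of the estimated interval shows, again from second moments alone, that its part outside $I$ contributes a negligible amount.

Some words on earlier work are in order. Tests for modality go back at least to Silverman (1981), Hartigan and Hartigan (1985) and Müller and Sawitzki (1991), and several of our ingredients are classical too. The beta law of the probability content of a nearest neighbor ball was used by Loftsgaarden and Quesenberry (1965). Moore and Yackel (1977) compared nearest neighbor estimators with fixed bandwidth estimators; see also Portier (2021). Lemma 5.1 is a moment version of the representation of Bahadur (1966). Second moments of the remainder in that representation were obtained by Duttweiler (1973) and, for intermediate order statistics, by Watts (1978). We include a direct proof of the bound we need.

Projecting the observations in a thin region onto a line and conditioning on their number is a device of Eckle et al. (2016), who use wedges and build on Dümbgen and Walther (2008). That slight smoothing does not change the limit of an empirical process is well known (e.g. Yukich, 1992). Comparing a maximizing set with a competitor is the usual excess mass argument (Polonik, 1995), and BP use it as well. BP also explain their rate of convergence heuristically by counting observations along the segment. Our contribution is the reduction (i)–(iii), which turns that count into a proof.

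Section 2 defines the statistics and Section 3 states the results. These are proved in Section 4 from four lemmas, which are proved in Section 5. No result of BP is used.

## 2 The method

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ and density $f$, and let $F_n$ be their empirical distribution. The points $x,y$ are non-random. For an integer $k=k_n\ge2$ write

$$r=k/n,\qquad h=r^{1/p},\qquad L=\|x-y\|.$$

Let $\widehat d_n(z)$ be the distance from $z$ to its $k$-th nearest observation. The estimate of $SB$ is

$$\widehat{SB}_n(\alpha)=p\log\widehat d_n(x_\alpha)-p\max\{\log\widehat d_n(x),\log\widehat d_n(y)\}.$$

Given $\epsilon_n>0$, let $\widehat I_n=[\widehat l_n,\widehat u_n]$ be any measurable maximizer of

$$K\mapsto\int_K\big(\widehat{SB}_n(\alpha)+\epsilon_n\big)\,d\alpha \tag{1}$$

over the closed intervals $K\subset[0,1]$. Almost surely the integrand is continuous, and it equals $\epsilon_n$ at $0$ or at $1$. So maximizers exist and have positive length.

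For an integrable function $\phi$ and $t_0<t_1$, put

$$\Lambda(\phi,[t_0,t_1])=\sup_{t_0\le t\le t_1}\Big|\int_{t_0}^t\phi-\frac{t-t_0}{t_1-t_0}\int_{t_0}^{t_1}\phi\,\Big|.$$

This is a seminorm in $\phi$ that vanishes on constants, and

$$|\Lambda(\phi,K)-\Lambda(\tilde\phi,K)|\le\int_K|\phi-\tilde\phi|. \tag{2}$$

The test statistic of BP and its scale estimate are

$$T_n=\Lambda\big(\alpha\mapsto p\log\widehat d_n(x_\alpha),\ \widehat I_n\big),\qquad \widehat a_n=\frac2h\int_{\widehat I_n}\widehat d_n(x_\alpha)\,d\alpha .$$

## 3 Large sample results

We write $|A|$ for Lebesgue measure. The letter $C$ denotes finite constants that do not depend on $n$ or $\alpha$.

**Assumptions.**

**A1.** Distances are measured in the supremum metric $\rho$, and $y-x$ is parallel to a coordinate axis.

**A2.** The density $f$ is twice continuously differentiable, and $f(x_\alpha)>0$ for all $\alpha\in[0,1]$.

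**A3.** For some $\gamma>0$ we have $|\{\alpha:-\eta\le SB(\alpha)<0\}|\le C\eta^\gamma$ for all $\eta>0$.

**Remark.** A1 and A2 are the assumptions of BP. They also use the name city-block distance for $\rho$, but their neighborhoods are cubes throughout (see their formula (45)). Other metrics lead to other normalizing constants and are not treated here.

The first result is the pointwise limit theorem, Theorem 4.1 of BP. It comes at almost no extra cost.

**Theorem 3.1** *Suppose that A1 and A2 hold, $nr\to\infty$ and $nr^{1+4/p}\to0$. Then for each $\alpha\in(0,1)$,*

$$\sqrt{nr}\,\big(\widehat{SB}_n(\alpha)-SB(\alpha)\big)\to_{\mathcal D}\begin{cases}N_1-\max(N_2,N_3)&\text{if }f(x)=f(y),\\ N_1-N_2&\text{if }f(x)\ne f(y),\end{cases}$$

*with $N_1,N_2,N_3$ independent and standard normal.*

The second result is the main theorem.

**Theorem 3.2** *Suppose that A1 and A2 hold, that $I=[l,u]$ with $l<u$, and that*

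$$nr^{1+3/p}\to0,\qquad nr^{1+2/p}\to\infty,\qquad\epsilon_n\to0,\qquad\sqrt{nr}\,\epsilon_n\to\infty. \tag{3}$$

*(a) If $H_0$ and A3 hold and $\sqrt{nr^{1-1/p}}\,\epsilon_n^{1+\gamma}\to0$, then*

$$\sqrt{\frac{nr^{1-1/p}\,\|x-y\|}{\widehat a_n}}\;T_n\to_{\mathcal D}\sup_{0\le t\le1}|B(t)|,$$

*where $B$ is a standard Brownian bridge.*

*(b) If $H_0$ fails, then $\sqrt{nr^{1-1/p}/\widehat a_n}\;T_n\to\infty$ in probability.*

**Discussion of the assumptions of Theorem 3.2.** The hypotheses of Theorem 4.2 in BP imply ours, so their theorem is contained in Theorem 3.2.

a) BP assume that $|I|>0$ and that every set $\{SB\ge-\epsilon_n\}$ is a closed interval. Then so is the intersection of these sets, which is $I$.

b) They assume $|\{-\lambda-\eta\le SB\le-\lambda+\eta\}|\le C\eta^\gamma$ for $0<\eta<\lambda<\epsilon_0$. Letting $\lambda\downarrow\eta$ gives $|\{-2\eta\le SB<0\}|\le C\eta^\gamma$ for small $\eta$. After enlarging $C$, this is A3 with the same $\gamma$.

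c) In place of the second and fourth conditions in (3), they require $nr^{1+2/p}/(\log n)^3\to\infty$ and $\sqrt{nr/\log n}\;\epsilon_n\to\infty$. The other rate conditions are the same.

## 4 Proofs of main results

We will use $nr^{1+j/p}=kh^j$. The conditions of either theorem imply $k\to\infty$, $h\to0$ and $kh^4\to0$.

Let $Q(z,s)$ be the closed cube with center $z$ and side $2s$, and let $Q_\alpha$ be the closed cube with center $x_\alpha$ and volume $r/f(x_\alpha)$. Define

$$Y_n(\alpha)=\log\frac{f(x_\alpha)\,\big(2\widehat d_n(x_\alpha)\big)^p}{r},\qquad Z_n(\alpha)=\frac{(F-F_n)(Q_\alpha)}{r}.$$

Thus $Y_n$ is the estimation error on the log scale, and $Z_n$ will be its linear approximation. With the constant $c_n=\log(r/(2^pf_0))$ we have

$$p\log\widehat d_n(x_\alpha)=c_n+SB(\alpha)+Y_n(\alpha), \tag{4}$$

$$\widehat{SB}_n(\alpha)-SB(\alpha)=Y_n(\alpha)-\max_{j=0,1}\{SB(j)+Y_n(j)\}. \tag{5}$$

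Note also that $\max\{SB(0),SB(1)\}=0$.

**Proof of Theorem 3.1.** By Lemma 5.2, $\sqrt k\,(Y_n-Z_n)=o_P(1)$ at each of the points $\alpha,0,1$. For large $n$ the cubes $Q_\alpha,Q_0,Q_1$ are disjoint, and each has probability $r(1+o(1))$. So $\sqrt k\,(Z_n(\alpha),Z_n(0),Z_n(1))$ is a sum of i.i.d. centered vectors bounded by $Ck^{-1/2}$, and its covariance matrix tends to the identity. By Lindeberg's theorem it converges in distribution to $(N_1,N_2,N_3)$.

If $f(x)=f(y)$, the maximum in (5) is $\max\{Y_n(0),Y_n(1)\}$. Otherwise, with probability tending to one, it is $Y_n(j)$ for the single $j\in\{0,1\}$ with $SB(j)=0$. □

**Proof of Theorem 3.2.** Lemma 5.2 and Fubini's theorem give

$$\int_0^1|Y_n|=o_P(1),\qquad\int_0^1|e^{Y_n/p}-1|=o_P(1),\qquad\int_0^1|Y_n-Z_n|=O_P(k^{-3/4}+h^2). \tag{6}$$

By Lemma 5.3(a), $(\widehat l_n,\widehat u_n)\to(l,u)$ in probability. Hence

$$\widehat a_n=\int_{\widehat I_n}f(x_\alpha)^{-1/p}e^{Y_n(\alpha)/p}\,d\alpha\ \to_P\ a:=\int_If(x_\alpha)^{-1/p}\,d\alpha\in(0,\infty).$$

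It therefore suffices to study $T_n/\sigma_n$, where

$$\sigma_n^2=\frac{a\,h}{kL}\to0 .$$

By (4), $T_n=\Lambda(SB+Y_n,\widehat I_n)$.

*Part (a).* Under $H_0$ the function $SB$ vanishes on $I$. By (2), (6) and Lemma 5.3(b),

$$\big|T_n-\Lambda(Z_n\mathbf 1_I,\widehat I_n)\big|\le\int_I|Y_n-Z_n|+\int_{\widehat I_n\setminus I}\big(|SB|+|Y_n|\big)=O_P\big(k^{-3/4}+h^2+\epsilon_n^{1+\gamma}\big).$$

Divided by $\sigma_n$, the three terms on the right have orders $(kh^2)^{-1/4}$, $(kh^3)^{1/2}$ and $\sqrt{k/h}\,\epsilon_n^{1+\gamma}$. Each tends to zero by assumption.

Put $W_n(t)=\sigma_n^{-1}\int_{I\cap[0,t]}Z_n$ and $t_s=(1-s)\widehat l_n+s\widehat u_n$. We have shown that

$$T_n/\sigma_n=\sup_{0\le s\le1}\big|W_n(t_s)-(1-s)W_n(t_0)-sW_n(t_1)\big|+o_P(1). \tag{7}$$

Let $H$ be the uniform distribution function on $I$. Lemma 5.4 provides a uniform empirical process $\beta_n$ and a random variable $\zeta_n=O_P(1)$ such that $W_n=-\beta_n\circ H-\zeta_nH+o_P(1)$ uniformly. Convergence of the endpoints gives $\sup_s|H(t_s)-s|=o_P(1)$. The equicontinuity (11) of $\beta_n$ then yields

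$$W_n(t_s)=-\beta_n(s)-\zeta_ns+o_P(1)\qquad\text{uniformly in }s\in[0,1].$$

Insert this in (7). The term linear in $s$ cancels, and $\beta_n(0)=\beta_n(1)=0$. Hence

$$T_n/\sigma_n=\sup_{0\le s\le1}|\beta_n(s)|+o_P(1),$$

which converges in distribution to $\sup|B|$ by (11).

*Part (b).* By (2), (6) and the convergence of the endpoints, $T_n\to_P\Lambda(SB,I)$. This limit is zero only if the continuous function $SB$ is constant on $I$. But $SB$ vanishes at $0$ or at $1$, and is positive somewhere because $H_0$ fails. Both of these points belong to $I$. So the limit is positive, and $T_n/\sigma_n\to\infty$ in probability. □

## 5 Miscellaneous results

The first two lemmas carry out observation (i) of the introduction.

**Lemma 5.1** *Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $2\le k\le n/2$ and $r=k/n$. Let $U$ be the $k$-th smallest $U_i$, and put $v=U/r$ and $M=\#\{i:U_i\le r\}$. Then*

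$$Ev^4\le24,\qquad E\log^2v\le\frac1{k-1},\qquad E\Big|\log v-\Big(1-\frac Mk\Big)\Big|\le k^{-3/4}+\frac3{k-1}.$$

**Proof.** Since $U$ has the Beta$(k,n-k+1)$ law,

$$Ev\le1,\qquad Ev^{-1}=\frac k{k-1},\qquad Ev^4\le\prod_{j=0}^3\Big(1+\frac jk\Big)\le24.$$

Thus $\psi=v+v^{-1}-2=(1-v)^2/v$ satisfies $E\psi\le1/(k-1)$. The inequality $t^2\le2\cosh t-2$ gives $\log^2v\le\psi$, which proves the second bound. Also $1-v^{-1}\le\log v\le v-1$, and the two outer terms differ by $\psi$.

Given $U$, the $k-1$ smaller points are i.i.d. uniform on $[0,U]$, and the $n-k$ larger ones are i.i.d. uniform on $[U,1]$. There are two cases.

- If $U>r$, then $k-1-M$ is Bin$(k-1,1-v^{-1})$. So $E(1-M/k\mid U)=1-v^{-1}+(kv)^{-1}$, which is within $\psi+1/k$ of $\log v$.
- If $U\le r$, then $M-k$ is Bin$(n-k,\theta)$ with $\theta=(r-U)/(1-U)\le1-v$. So $E(1-M/k\mid U)=(v-1)(1-\theta)$. This is within $(1-v)^2\le\psi$ of $v-1$, and hence within $2\psi$ of $\log v$.

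A binomial variance is at most the mean, so in both cases $\mathrm{Var}(M\mid U)\le E(|M-k|\mid U)$. As $M$ is Bin$(n,r)$ unconditionally,

$$E\big(M-E(M\mid U)\big)^2\le E|M-k|\le\sqrt k .$$

The expectation in the third bound is therefore at most $k^{-3/4}+2E\psi+1/k$. □

**Lemma 5.2** *Suppose that A1 and A2 hold, $k\to\infty$ and $kh^4\to0$. Then $F(Q_\alpha)=r(1+O(h^2))$ uniformly in $\alpha$. Moreover, there are events $\Omega_n$ with $P(\Omega_n)\to1$ such that, for large $n$ and all $\alpha\in[0,1]$,*

$$E\big[Y_n(\alpha)^2;\Omega_n\big]\le C/k,\qquad E\big[|e^{Y_n(\alpha)/p}-1|;\Omega_n\big]\le C/\sqrt k,$$

$$E\big[|Y_n(\alpha)-Z_n(\alpha)|;\Omega_n\big]\le C(k^{-3/4}+h^2).$$

**Proof.** The linear term of a Taylor expansion integrates to zero over a centered cube. So by A2 there is an $s_0>0$ such that

$$\Big|\log\frac{F(Q(x_\alpha,s))}{f(x_\alpha)(2s)^p}\Big|\le Cs^2\qquad(0<s\le s_0,\ 0\le\alpha\le1). \tag{8}$$

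This gives the assertion on $F(Q_\alpha)$.

Cover the segment by finitely many cubes of side $s_0$ centered on it. Let $\Omega_n$ be the event that each of them contains at least $k$ observations. Since $k/n\to0$, the law of large numbers gives $P(\Omega_n)\to1$. On $\Omega_n$ we have $\widehat d_n(x_\alpha)\le s_0$ for all $\alpha$.

Now fix $\alpha$. The map $s\mapsto F(Q(x_\alpha,s))$ is the continuous distribution function of $\rho(x_\alpha,X_i)$. Applying it to these distances produces independent uniform variables $U_i$. In the notation of Lemma 5.1, $v=F(Q(x_\alpha,\widehat d_n(x_\alpha)))/r$. On $\Omega_n$, (8) gives $e^{Y_n(\alpha)}\le Cv$, that is, $\widehat d_n(x_\alpha)^p\le Crv$. Using (8) once more,

$$|Y_n(\alpha)-\log v|\le C\,\widehat d_n(x_\alpha)^2\le Ch^2v^{2/p}\qquad\text{on }\Omega_n. \tag{9}$$

The first moment bound follows from (9), Lemma 5.1 and $h^4=O(1/k)$. The second follows from the first by the Cauchy–Schwarz inequality, because $|e^{Y_n(\alpha)/p}-1|\le|Y_n(\alpha)|(1+Cv)$ on $\Omega_n$.

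Finally, $nF_n(Q_\alpha)=\#\{i:U_i\le F(Q_\alpha)\}$ almost surely, so $E|nF_n(Q_\alpha)-M|=n|F(Q_\alpha)-r|$. Therefore

$$E\big|Z_n(\alpha)-(1-M/k)\big|\le2|F(Q_\alpha)-r|/r\le Ch^2 .$$

Together with (9) and Lemma 5.1, this gives the third bound. □

The next lemma is observation (iii).

**Lemma 5.3** *Suppose that A1, A2 and (3) hold, and that $I=[l,u]$ with $l<u$.*

*(a) We have $(\widehat l_n,\widehat u_n)\to(l,u)$ in probability.*

*(b) If also $H_0$ and A3 hold, then $\int_{\widehat I_n\setminus I}(|SB|+|Y_n|)=O_P(\epsilon_n^{1+\gamma})$.*

**Proof.** Put

$$J=\widehat I_n\setminus I,\qquad R(\alpha)=|Y_n(\alpha)|+|Y_n(0)|+|Y_n(1)|,\qquad\xi=\epsilon_n+R.$$

By (5), $|\widehat{SB}_n-SB|\le R$. Lemma 5.2 and $\sqrt k\,\epsilon_n\to\infty$ give $\int_0^1R=o_P(\epsilon_n)$ and $E[\xi(\alpha)^2;\Omega_n]\le C\epsilon_n^2$.

The set $\widehat I_n\cap I$ is a closed interval or is empty. In either case its value in (1) is at most that of $\widehat I_n$. Thus $\int_J(\widehat{SB}_n+\epsilon_n)\ge0$. As $SB<0$ on $J$, this implies

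$$\int_J|SB|\le\int_J\xi. \tag{10}$$

(a) The right side of (10) is $o_P(1)$. For every $\eta>0$,

$$|J|\le|\{-\eta\le SB<0\}|+\eta^{-1}\int_J|SB|,$$

and the first term tends to zero with $\eta$. Hence $|J|=o_P(1)$.

Next compare $\widehat I_n$ with $I$ in (1). This gives $\int_{I\setminus\widehat I_n}(\widehat{SB}_n+\epsilon_n)\le\int_J(\widehat{SB}_n+\epsilon_n)$. Since $SB\ge0$ on $I$ and $SB<0$ on $J$,

$$|I\setminus\widehat I_n|\le|J|+\epsilon_n^{-1}\int_0^1R=o_P(1).$$

So the symmetric difference of $\widehat I_n$ and $I$ has measure $o_P(1)$. As $l<u$, the endpoints converge.

(b) If $I=[0,1]$, then $J$ is empty. Otherwise $I$ has an endpoint $\alpha_0\in(0,1)$, at which $SB$ attains its maximum $0$. By A2, $|SB(\alpha)|\le C(\alpha-\alpha_0)^2$. Thus $|\{-\eta\le SB<0\}|$ is at least a positive multiple of $\sqrt\eta$ for small $\eta$, and A3 forces $\gamma\le1/2$.

By (10) and the inequality $2\xi-s\le\xi^2/s$ for $s>0$,

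$$\frac12\int_J\big(|SB|+|Y_n|\big)\le\int_J\xi\le\int_J\big(2\xi-|SB|\big)\le\int_{[0,1]\setminus I}\min\Big(2\xi,\frac{\xi^2}{|SB|}\Big).$$

The last integral is over a non-random set. By Fubini's theorem and A3, its expectation on $\Omega_n$ is at most

$$C\epsilon_n\int_{[0,1]\setminus I}\min\Big(1,\frac{\epsilon_n}{|SB|}\Big)=C\epsilon_n\int_0^1\big|\{-\epsilon_n/t<SB<0\}\big|\,dt\le C\epsilon_n^{1+\gamma}\int_0^1t^{-\gamma}\,dt .$$

The final integral is finite because $\gamma\le1/2$. □

It remains to carry out observation (ii). We use Donsker's theorem in the following form (Donsker, 1952; Billingsley, 1968, Section 16). Let $\mathbb U_m(s)=m^{-1/2}\sum_{i=1}^m(\mathbf 1\{U_i\le s\}-s)$, $0\le s\le1$, where the $U_i$ are independent and uniform. Then, as $m\to\infty$,

$$\sup_s|\mathbb U_m(s)|\to_{\mathcal D}\sup_s|B(s)|,\qquad\sup_{|s-t|\le\delta_m}|\mathbb U_m(s)-\mathbb U_m(t)|\to_P0\ \text{ whenever }\delta_m\to0. \tag{11}$$

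By conditioning, (11) remains true for a random sample size that is independent of the $U_i$ and tends to infinity in probability. The second statement also extends to random widths tending to zero in probability, since these are dominated, with probability tending to one, by a non-random null sequence.

**Lemma 5.4** *Suppose that A1, A2 and $H_0$ hold, $I=[l,u]$ with $l<u$, $k\to\infty$ and $h\to0$. Let $H$ and $W_n$ be as in Section 4. Then there are uniform empirical processes $\beta_n$ of random sample size, satisfying (11), and random variables $\zeta_n=O_P(1)$ such that*

$$\sup_{0\le t\le1}\big|W_n(t)+\beta_n(H(t))+\zeta_nH(t)\big|=o_P(1).$$

**Proof.** By A1 we may take $x=0$ and $y=(L,0,\dots,0)$. For $\alpha\in I$ we have $f(x_\alpha)=f_0$. So all the cubes $Q_\alpha$, $\alpha\in I$, have the same side $Lw$, where $w=hf_0^{-1/p}/L$. Their union is the tube

$$D=\big[L(l-w/2),\,L(u+w/2)\big]\times\big[-Lw/2,\,Lw/2\big]^{p-1},$$

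which has volume $(r/f_0)(|I|+w)/w$.

Since $\sup_D|f-f_0|\to0$, two things follow. First, $\mu:=nF(D)\sim k|I|/w\to\infty$. As $\sigma_n^2=w|I|/k$, this gives $w\sqrt\mu/k\sim\sigma_n$. Second, write $\tau_i$ for the first coordinate of $X_i/L$. Then the conditional distribution function $H_n$ of $\tau_i$ given $X_i\in D$ is continuous and converges uniformly to $H$.

Let $m$ be the number of observations in $D$, and put $\zeta_n=(m-\mu)/\sqrt\mu$. Then $E\zeta_n^2\le1$, so $m/\mu\to_P1$. Given $m$, the values $H_n(\tau_i)$ with $X_i\in D$ are independent and uniform. Let $\beta_n$ be their empirical process, with $\beta_n=0$ if $m=0$. It satisfies (11).

Almost surely, for all real $t$,

$$G(t):=\#\{i:X_i\in D,\ \tau_i\le t\}-\mu H_n(t)=\sqrt m\,\beta_n(H_n(t))+\sqrt\mu\,\zeta_nH_n(t).$$

Now $H_n(t+s)-H(t)\to0$ uniformly in $t$ and $|s|\le w$. So (11) gives, with the same uniformity,

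$$G(t+s)/\sqrt\mu=\beta_n(H(t))+\zeta_nH(t)+o_P(1). \tag{12}$$

For $\alpha\in I$, the cube $Q_\alpha$ is a slice of $D$. Hence $-kZ_n(\alpha)=G(\alpha+w/2)-G(\alpha-w/2)$ for all but finitely many $\alpha\in I$. On integration this telescopes: for $t\in I$,

$$-k\int_l^tZ_n(\alpha)\,d\alpha=\int_{-w/2}^{w/2}\big[G(t+s)-G(l+s)\big]\,ds .$$

By (12) and $H(l)=0$, the right side equals $w\sqrt\mu\,\big[\beta_n(H(t))+\zeta_nH(t)+o_P(1)\big]$, uniformly in $t\in I$. Dividing by $k\sigma_n\sim w\sqrt\mu$ proves the assertion on $I$. Both $W_n$ and $H$ are constant on $[0,l]$ and on $[u,1]$, so it holds on all of $[0,1]$. □
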